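\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\allowdisplaybreaks[4]

\begin{document}

\title{On Sensing for All Monotone Count Rewards at Once: A Bicriteria Guarantee and a Sharp Many-Channel Law for Non i.i.d. Positively Correlated Channels with Imperfect Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a user who senses $k$ of $N$ independent two-state Markov channels per slot and learns from acknowledgements, subject to false alarms at a common rate. The channels are positively correlated and start in stationarity; their known parameters are otherwise arbitrary. The reward of a slot is any nondecreasing function of the number $G$ of good channels sensed. We construct one explicit policy, independent of the reward, the discount factor and the horizon, such that no policy reaches $G\ge x$ more than $C$ times as often, in expectation, as ours reaches $G\ge x/C$. Here $C$ is a large absolute constant, and the rescaling of $x$ cannot be dropped. In the many-channel limit we determine, up to stochastic domination and closure, which laws of $G$ occur over all instances: those whose mean residual life is at most Whittle's bound. It follows that, with many channels and a long horizon, throughput-optimal policies asymptotically earn at least $1/\Gamma(p+1)$ of the optimum for the time-averaged reward $G^p$, $p\ge1$. This constant is best possible.
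\end{abstract}

\begin{IEEEkeywords}
Restless multi-armed bandit (RMAB), myopic policy, non-separable reward, simultaneous approximation, imperfect detection
\end{IEEEkeywords}

\section{Introduction}

We study the restless multi-armed bandit (RMAB) problem faced by a user who can sense only $k$ of $N$ Markov channels in each slot. The user's utility need not be additive over channels. A control message needs one good channel, while a coded packet may be worthless unless many channels are good together. We ask whether one simple policy can serve all such utilities when the channels differ and the detector errs, and how much is lost by simply maximizing throughput.

The general RMAB problem is PSPACE-hard~\cite{PT}. For identical, positively correlated channels and linear reward, the myopic policy is optimal under perfect sensing~\cite{ZKL,ALJZK,AL}. With imperfect sensing, Liu \emph{et al.}~\cite{LZK} proved this for two channels and a small false alarm rate. For non-identical channels, Whittle's index~\cite{Whittle} is studied in~\cite{LZ,LWZ}. Guha \emph{et al.}~\cite{GMS} gave a $(2+\varepsilon)$-approximation for the long-run linear reward under perfect sensing.

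Less is known for non-separable rewards. Raman \emph{et al.}~\cite{RSF} treat submodular rewards on fully observed arms, with guarantees that depend on the reward and fall to $1/k$. Wang and Chen~\cite{WC} introduced an axiomatic family of rewards, which Wang, Chen, Liu and Al~Agha~\cite{WCLA} enlarged to the $g$-regular functions. The latter paper is our starting point. It asserts that, for non-identical channels with imperfect detection, the myopic policy is optimal for every such reward under a short-memory condition. This assertion is false, as we show in Section~\ref{sec:model}, but its goal of one policy for the whole family can be met approximately.

Throughout, the channels are independent, positively correlated and initially stationary, and the reward is a nondecreasing function of the number $G$ of good channels sensed. We make two contributions.
\begin{itemize}
\item We construct a \emph{nested myopic policy}, which places myopic slots inside a hierarchy of channel sweeps. For all such rewards, discount factors and horizons at once, it is optimal up to one absolute constant in the reward and one in its argument $G$ (Theorem~\ref{thm:main}). No concavity or short memory is needed. The constants are large. Some rescaling of the argument is unavoidable (Theorem~\ref{thm:need}).
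\item In the many-channel limit we obtain exact constants. The law of $G$ over time is always dominated by a law whose mean residual life is at most Whittle's bound, and every such law can be approached or exceeded on some instance (Theorem~\ref{thm:law}). In this limit, the worst-case price of maximizing long-run throughput when the true reward is $G^p$, $p\ge1$, is exactly $\Gamma(p+1)$.
\end{itemize}

The main obstacle is that Whittle's relaxation bounds only the mean of $G$. That suffices for concave rewards, but a convex or threshold reward may be earned in rare slots after long preparation. We therefore have to bound the whole tail of $G$ under every adaptive policy. To our knowledge, no earlier guarantee for this model covers arbitrary non-concave monotone rewards. Table~\ref{tab} places the paper among related work.

\begin{table}[ht]
\centering
\caption{Related work by type of reward and observation}\label{tab}
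\begin{tabular}{|l|l|l|}
\hline
 & Perfect observation & Imperfect observation\\ \hline
Linear reward, i.i.d. arms & \cite{ZKL,ALJZK,AL} & \cite{LZK}\\ \hline
Linear reward, non i.i.d. arms & \cite{LZ,GMS} & \cite{LWZ}\\ \hline
Non-separable reward, non i.i.d. arms & \cite{WC,RSF} & \cite{WCLA}, this paper\\ \hline
\end{tabular}
\end{table}

Several ideas are borrowed. Simultaneous approximation of many objectives is known for static allocation problems~\cite{GM}, and our schedule resembles universal restart sequences~\cite{LSZ}. The moment recursion in Lemma~\ref{lem:live} follows the pattern of Khas'minskii's lemma~\cite{Kh}. Theorem~\ref{thm:law} is an analogue of the John--Nirenberg inequality and its martingale forms~\cite{JN,Garsia}. The consequences of a bounded mean residual life are classical in reliability theory~\cite{BP}.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:axioms} relates our rewards to the axioms of~\cite{WCLA}. Section~\ref{sec:analysis} contains the results and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

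\section{System Model and Problem Formulation}\label{sec:model}

The states $S_i(t)\in\{0,1\}$, $1\le i\le N$, are independent Markov chains with known transition probabilities $0<p^i_{01}<p^i_{11}<1$. State $1$ is good. Put
\[
\delta_i=p^i_{11}-p^i_{01},\qquad \theta_i=\frac{p^i_{01}}{1-\delta_i}.
\]
Each channel starts in its stationary law, $\PP(S_i(1)=1)=\theta_i$.

In slot $t$ the user senses a set $\mathcal A(t)$ of $k$ channels. Sensing one channel in one slot is called a \emph{probe}. A probe of a good channel returns an ACK with probability $\eta=1-\epsilon>0$, independently of everything else, where $\epsilon$ is the false alarm rate. A bad channel never returns an ACK, so the miss detection rate plays no role. A policy $\pi$ chooses $\mathcal A(t)$ from the earlier ACKs and a random seed.

Given this history, the states $S_i(t)$ are independent, with means $\omega_i(t)$ called beliefs. After slot $t$ the posterior is
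\[
\hat\omega_i(t)=\begin{cases}1,& i\in\mathcal A(t)\text{ with ACK},\\ \varphi(\omega_i(t)),& i\in\mathcal A(t)\text{ without ACK},\\ \omega_i(t),& i\notin\mathcal A(t),\end{cases}
\qquad \varphi(\omega)=\frac{\epsilon\omega}{1-\eta\omega},
\]
where $\varphi\equiv0$ if $\epsilon=0$. Then $\omega_i(t+1)=\tau_i(\hat\omega_i(t))$ with $\tau_i(\omega)=\theta_i+\delta_i(\omega-\theta_i)$.

Let $G(t)=\sum_{i\in\mathcal A(t)}S_i(t)$. A \emph{count reward} is a nondecreasing function $h$ on $\{0,\dots,k\}$ with $h(0)=0$. For a horizon $T$ and $0\le\beta\le1$, the value of $\pi$ is
\[
W^\pi(h)=\E^\pi\sum_{t=1}^T\beta^{t-1}h(G(t)).
\]
We write $\PP^\pi_T$ and $\E^\pi_T$ when the slot is drawn uniformly from $\{1,\dots,T\}$. Thus $\PP_T^\pi(G\ge x)$ is the expected fraction of slots with $G(t)\ge x$. We call $\E^\pi_TG$ the throughput.

\begin{definition}[Myopic Slot]
A slot is myopic if the user senses $k$ channels of largest belief. The myopic policy makes every slot myopic.
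\end{definition}

By conditional independence, a myopic slot maximizes $\PP(G(t)\ge x\mid\text{history})$ for all $x$ at once.

\begin{remark}
Short memory does not make the myopic policy optimal. Take $N=T=2$, $k=1$, $h(m)=m$, $\beta>0$, $(\theta_1,\delta_1)=(\frac12+\gamma,\gamma)$ and $(\theta_2,\delta_2)=(\frac12,d)$. The myopic policy earns at most $\frac{1+\beta}2+3\gamma$. Sensing channel 2 first, and staying there only after an ACK, earns at least $\frac{1+\beta}2+\frac{\beta\eta d}4$. For any $d\in(0,1)$ this is larger once $\gamma$ is small, which contradicts Theorem~1 of~\cite{WCLA}. The symmetry asserted in Lemma~3 there fails for channels with different dynamics.
\end{remark}

We end the section with two operators on functions of one belief, dropping the channel index:
\[
\cT f(\omega)=f(\tau(\omega)),\qquad \cO f(\omega)=\eta\omega f(1)+(1-\eta\omega)f(\varphi(\omega)).
\]
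Note that $\cO$ fixes affine functions.

\begin{lemma}\label{lem:op}
Let $f$ be convex and $K$-Lipschitz on $[0,1]$. Then $\cT f$ and $\cO f$ are convex, with Lipschitz constants $\delta K$ and $K$. Moreover $\cO\cT f\le\cT\cO f$.
\end{lemma}
\begin{proof}
The claims on $\cT f$ are clear, and $\cO f$ is a linear term plus a perspective of $f$, hence convex. For $\omega<\omega'$, as in~\cite{WCLA},
\[
\cO f(\omega')-\cO f(\omega)=\eta(\omega'-\omega)[f(1)-f(\varphi(\omega'))]+(1-\eta\omega)[f(\varphi(\omega'))-f(\varphi(\omega))].
\]
For the identity function the two terms are nonnegative and sum to $\omega'-\omega$. This gives the Lipschitz bound.

Finally, $\cO\cT f(\omega)$ and $\cT\cO f(\omega)$ average $f$ over two laws of mean $\tau(\omega)$, supported on $\{\tau(\varphi(\omega)),p_{11}\}$ and $\{\varphi(\tau(\omega)),1\}$. By convexity it suffices that $\tau(\varphi(\omega))\ge\varphi(\tau(\omega))$. In terms of the odds $o=\omega/(1-\omega)$, this is the evident inequality
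\[
\frac{p_{11}\epsilon o+p_{01}}{p_{10}\epsilon o+p_{00}}\ge\epsilon\,\frac{p_{11}o+p_{01}}{p_{10}o+p_{00}}.
\]
The case $\omega=1$ follows by continuity.
\end{proof}

\section{Axioms}\label{sec:axioms}

The axioms of~\cite{WCLA} concern the expected slot reward $F$ as a function of the $k$ sensed beliefs. They make $F$ symmetric, increasing, and affine in each $g(\omega_i)$ for a continuous increasing $g$. Such an $F$ is called $g$-regular, and regular if $g(\omega)=\omega$~\cite{WC}. We normalize $g(0)=0$, $g(1)=1$ and $F(0,\dots,0)=0$.

\begin{lemma}\label{lem:rep}
If $F$ is $g$-regular, there is a count reward $h$ with $F(\omega_1,\dots,\omega_k)=\E h(G_g)$, where $G_g$ is a sum of independent Bernoulli variables of means $g(\omega_1),\dots,g(\omega_k)$.
\end{lemma}
\begin{proof}
Let $h(m)$ be the value of $F$ at a binary vector with $m$ ones. Both sides are affine in each $g(\omega_i)$, and they agree on $\{0,1\}^k$.
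\end{proof}

Count rewards therefore include all regular functions. Examples are throughput $\sum_i\omega_i$, the chance $1-\prod_i(1-\omega_i)$ of some good channel, and the chance $\prod_i\omega_i$ that all are good. We return to other $g$ in Corollary~\ref{cor:main}. For an integer $C\ge1$ we write $h_C(m)=h(\min\{Cm,k\})$.

\section{Analysis on Simultaneous Approximation under Imperfect Sensing}\label{sec:analysis}

We first define the policy, then compare it with all other policies, and finally pass to the many-channel limit.

\subsection{Nested Myopic Policy}

Let $c=\lceil1/\eta\rceil$, so that $\eta c\le2$ and $\epsilon^c\le1/e$. Let $\cK$ be a set of $k$ channels of largest $\theta_i$, and put $\theta_*=\min_{i\in\cK}\theta_i$. For integers $J\ge0$ and $r\ge1$ we build a schedule in three steps.

\begin{enumerate}
\item \emph{Levels.} A channel $i\notin\cK$ is \emph{fast} if $6c(1-\delta_i)>1$. Otherwise its \emph{level} $j(i)$ is the largest $j\le J$ with $6c2^j(1-\delta_i)\le1$, and its \emph{index} is $2^{j(i)}\theta_i$.
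\item \emph{Selection.} In each level $j$, shortlist the $k2^j$ channels of largest $\theta_i$, or all of them if there are fewer. Sort all shortlisted channels by decreasing index. Let $\cD_r$ be the shortest prefix with $\sum_{i\in\cD_r}2^{-j(i)}\ge rk$, or the whole list if there is none. Put
\[
\Lambda_r=k\theta_*+\sum_{i\in\cD_r}\theta_i .
\]
\item \emph{Blocks.} The block $B_{-1}$ is one myopic slot. For $0\le j\le J$, the block $B_j$ begins with a \emph{sweep} of the $N_j$ channels of level $j$ in $\cD_r$. These are sensed $k$ at a time, each group for $c$ consecutive slots, with spare sensors placed arbitrarily. The sweep is followed by the least number of copies of $B_{j-1}$ that fill at least $c2^j$ slots.
\end{enumerate}

\begin{lemma}\label{lem:block}
For $0\le j\le J$, the length of $B_j$ lies between $c2^j$ and $3c2^j$. At least a fraction $e^{-r-2}$ of the slots of $B_J$ are myopic.
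\end{lemma}
\begin{proof}
The sweep takes $c\lceil N_j/k\rceil\le c2^j$ slots. By induction $|B_{j-1}|\le\frac32c2^j$, so its copies take at most $2c2^j$ slots. The myopic fraction is at least $\prod_j(1+2^{-j}\lceil N_j/k\rceil)^{-1}$. Since $\sum_j2^{-j}N_j\le rk+1$ and $\lceil N_j/k\rceil\le(N_j+k-1)/k$, we have $\sum_j2^{-j}\lceil N_j/k\rceil\le r+2$.
\end{proof}

\begin{definition}[Nested Myopic Policy $\pi^\circ$]
The first $3c$ slots are myopic. For $J=0,1,\dots$, epoch $J$ consists of the slots $3c2^J<t\le6c2^J$. At its start, draw $r\ge1$ with probability $2^{-r}$ and run the block $B_J$ built for $(J,r)$. The remaining slots of the epoch are myopic.
\end{definition}

The policy needs only sorting and belief updates, and does not depend on $h$, $\beta$ or $T$. We mark its quantities by the superscript $\circ$.

\subsection{Nested Myopic Policy: Guarantee for All Count Rewards}

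Fix $T$. If $T\ge6c$, take the levels, $\cD_r$ and $\Lambda_r$ from the epoch $J$ with $6c2^J\le T<12c2^J$. If $T<6c$, regard all channels outside $\cK$ as fast, so that $\cD_r=\emptyset$. In both cases $L_i=\sum_{u=0}^{T-1}\delta_i^u\le\min\{T,(1-\delta_i)^{-1}\}$ satisfies
\begin{equation}\label{eq:L}
\eta L_i\le12\quad\text{for fast channels},\qquad \eta L_i\le24\cdot2^{j}\quad\text{for channels of level }j.
\end{equation}

We realize channel $i$ as follows. At the start of each slot $t\ge2$ it is \emph{renewed} with probability $1-\delta_i$, and a renewal redraws its state from the Bernoulli law of mean $\theta_i$. The channel is \emph{live} if it has returned an ACK since its state was last drawn. A \emph{discovery} is a probe that makes a channel live. The first lemma limits how many live channels a policy can accumulate.

\begin{lemma}\label{lem:live}
Let $Y(t)$ be the number of live channels of a set $\cI$ at the end of slot $t$. For every policy, $r\ge1$ and $t\le T$,
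\begin{align}
\E\binom{Y(t)}r&\le\frac1{r!}\Big(k\sum_{u=0}^{T-1}\max_{i\in\cI}\eta\theta_i\delta_i^u\Big)^r,\label{eq:poisson}\\
\E_T\binom{Y}r&\le\Big(k\max_{i\in\cI}\eta\theta_iL_i\Big)^r.\label{eq:geom}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The first bound is of Poisson type, but adds up the contributions of all time scales. The second is only of geometric type, but pays for a single scale. The selection rule lets us apply each where it is efficient. Let $Z$ be the number of good channels in $\cK$; its law does not depend on the slot.

\begin{lemma}\label{lem:upper}
For every policy $\pi$ and all integers $1\le r\le m$,
\[
\PP_T^\pi\big(G>5(m-1)\big)\le\PP(Z\ge m)+4\,(66\Lambda_r/m)^r.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{lemma}\label{lem:lower}
For all integers $r\ge1$ and $1\le l\le k$, we have $\PP^\circ_T(G\ge l)\ge\PP(Z\ge l)/600$ and
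\[
\PP_T^\circ(G\ge l/4)\ge\frac{6^{-r}}{300}\cdot\begin{cases}1/2,&\Lambda_r\ge4l,\\ \big(\Lambda_r/(8l)\big)^l,&\Lambda_r<4l.\end{cases}
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $C=2^{22}$. For every instance of the model of Section~\ref{sec:model}, every policy $\pi$, every horizon $T$ and every $x>0$,
\begin{equation}\label{eq:main}
\PP_T^\pi(G\ge x)\le C\,\PP_T^\circ(G\ge x/C).
\end{equation}
Consequently $W^\pi(h)\le C\,W^\circ(h_C)$ for every count reward $h$ and every $\beta\in[0,1]$.
\end{theorem}
\begin{proof}
We may assume $x\le k$. Put $m=\lceil x/5\rceil$, $l=\lceil m/6400\rceil$ and $Q=\PP^\circ_T(G\ge l/4)$. Then $l\le m\le k$ and $l/4\ge x/C$, so it suffices to bound the left side of~\eqref{eq:main} by $CQ$.

If $\Lambda_1\ge4l$, Lemma~\ref{lem:lower} gives $Q\ge1/3600$ and we are done. Assume $\Lambda_1<4l$. Lemma~\ref{lem:lower} also gives $\PP(Z\ge m)\le600Q$. By Lemma~\ref{lem:upper}, it remains to find $r\le m$ with $4(66\Lambda_r/m)^r\le(C-600)Q$. Note that $m\ge3200\,l$ when $l\ge2$.
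\begin{itemize}
\item If $l=1$, then $Q\ge\Lambda_1/14400$. The choice $r=1$ gives at most $264\Lambda_1\le4\cdot10^6Q$.
\item If $l\ge2$ and $\Lambda_l<4l$, the choice $r=l$ gives at most $4(\Lambda_l/(48l))^l\le1200Q$.
\item If $l\ge2$ and $\Lambda_l\ge4l$, choose $r<l$ with $\Lambda_r<4l\le\Lambda_{r+1}$. This gives at most $4\cdot6^{-r}$. Lemma~\ref{lem:lower} with $r+1$ shows $Q\ge6^{-r-1}/600$, so $4\cdot6^{-r}\le14400Q$.
\end{itemize}
This proves~\eqref{eq:main}. Multiplying it at $x=1,\dots,k$ by $h(x)-h(x-1)$ and summing gives $\E_T^\pi h(G)\le C\,\E_T^\circ h_C(G)$ for every $T$. The last claim follows because $(\beta^{t-1})_{t\le T}$ is a nonnegative combination of indicators of initial segments.
\end{proof}

\begin{corollary}\label{cor:main}
For every $\pi$, $T$ and $\beta$ the following hold.
\begin{enumerate}
\item If $h$ is concave, then $W^\pi(h)\le C^2W^\circ(h)$. If $h_2\le Dh$, then $W^\pi(h)\le CD^{22}W^\circ(h)$.
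\item If $h(m)=m^p$ with $p\ge1$, then $W^\pi(h)^{1/p}\le C^2\,W^\circ(h)^{1/p}$.
\item Let $b$ be an integer with $\omega/b\le g(\omega)\le b\omega$ on $[\min_ip^i_{01},\max_ip^i_{11}]$. Then Theorem~\ref{thm:main} holds with $G_g$ in place of $G$ and $b^2C$ in place of $C$. It thus applies to all $g$-regular rewards with such a $g$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first two parts, $h_C$ is at most $Ch$, $D^{22}h$ and $C^ph$ respectively. For the third, let $X$ and $X'$ be sums of independent Bernoulli variables with means $u_i$ and $u_i'$, where $u_i\le bu'_i$. Give each success of $X$ one of $b$ colours at random. Each colour count is stochastically at most $X'$, so $\PP(X\ge x)\le b\,\PP(X'\ge x/b)$. Apply this, given the history, before and after~\eqref{eq:main}.
\end{proof}

The logarithmic reward of~\cite{WCLA} has $b=2$. The next theorem shows that no choice of policy and constant allows $h_C$ to be replaced by $h$.

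\begin{theorem}\label{thm:need}
For every $D$ there are a horizon $T$ and an instance, with identical channels and $\epsilon=0$, with the following property. For every policy $\pi$, there are a threshold $x$ and a policy $\pi'$ such that $\PP_T^{\pi'}(G\ge x)>D\,\PP_T^\pi(G\ge x)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:need}.
\end{proof}

\subsection{Many-Channel Limit: The Exact Law}

Let $\rho_i(\lambda)\ge0$ be the optimal long-run average profit of channel $i$ alone, when a probe in slot $t$ earns $S_i(t)-\lambda$. \emph{Whittle's bound} is
\[
\mu=\min_{\lambda\ge0}\Big\{\lambda k+\sum_{i=1}^N\rho_i(\lambda)\Big\}.
\]
The $n$-fold copy of an instance has $n$ independent copies of each channel and $nk$ sensors, so its bound is $n\mu$.

\begin{definition}[Limit Law]
A limit law of an instance is a limit in distribution of $G/(n\mu)$ under $\PP^{\pi_n}_{T_n}$ along a sequence $n\to\infty$. The horizons $T_n$ and the policies $\pi_n$ of the $n$-fold copy are arbitrary.
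\end{definition}

Let $\cM$ be the class of random variables $R\ge0$ with mean residual life at most one:
\[
\E(R-x)^+\le\PP(R>x)\qquad\text{for all }x\ge0.
\]
We need a potential for each channel. Part 1 below is the usual dual inequality, which controls the mean. Parts 2 and 3 control the tail.

\begin{lemma}\label{lem:H}
Fix a channel and $\lambda\ge0$. There are an affine $\ell$ with $\ell(\theta)=\rho(\lambda)$ and a continuous convex $H\ge0$ with $H(\theta)=0$ such that:
\begin{enumerate}
\item $0\le\ell+H-\cT H$ and $\omega\le\ell+\lambda+H-\cO\cT H$;
\item $\cO H\le H+\lambda$;
\item for each $\omega$, the sequence $u\mapsto H(\tau^u(\omega))$ is nonincreasing and convex.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\alpha\in(0,1)$, iterate $V\mapsto V'=\max\{\alpha\cT V,\ \omega-\lambda+\alpha\cO\cT V\}$ from $V=0$. By Lemma~\ref{lem:op}, the iterates are convex and $(1-\delta)^{-1}$-Lipschitz.

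They also satisfy $\cO V\le V+\lambda$. Indeed, this inequality and Lemma~\ref{lem:op} give $\cO\cT V\le\cT\cO V\le\cT V+\lambda$. Hence $V'\le\omega+\alpha\cT V$, and so $\cO V'\le\omega+\alpha\cO\cT V\le V'+\lambda$.

The discounted value $V_\alpha$ inherits these properties. By the Arzel\`a--Ascoli theorem, along a sequence $\alpha\uparrow1$ we have $V_\alpha-V_\alpha(\theta)\to H^0$ uniformly and $(1-\alpha)V_\alpha(\theta)\to\rho$, with
\begin{equation}\label{eq:acoe}
\rho+H^0=\max\{\cT H^0,\ \omega-\lambda+\cO\cT H^0\}.
\end{equation}
Since $H^0$ is bounded, $\rho=\rho(\lambda)$. Let $s$ be a subgradient of $H^0$ at $\theta$, and put
\[
H(\omega)=H^0(\omega)-s(\omega-\theta),\qquad \ell(\omega)=\rho+s(1-\delta)(\omega-\theta).
\]
Parts 1 and 2 follow. For part 3, the map $z\mapsto H(\theta+z(\omega-\theta))$ is convex and nondecreasing on $[0,1]$, while $u\mapsto\delta^u$ is convex and decreasing.
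\end{proof}

Summing part 1 over channels and slots gives $\E^\pi_TG\le\mu$ for every policy and horizon.

\begin{theorem}\label{thm:law}
Fix $\epsilon\in[0,1)$ in the model of Section~\ref{sec:model}.
\begin{enumerate}
\item Every limit law of every instance is stochastically dominated by a member of $\cM$.
\item For every $R\in\cM$ and $\gamma>0$, some instance has a limit law $X$ with
\[
\PP(X>x-\gamma)\ge\PP(R>x)-\gamma\quad\text{for all }x.
\]
The instance can be chosen so that the myopic policy has throughput exactly $n\mu$ in every $n$-fold copy, and has the constant $1$ as its only limit law.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:law}.
\end{proof}

\begin{corollary}\label{cor:law}
Every limit law $X$ satisfies the first two bounds below. All three bounds are best possible over the set of instances.
\begin{enumerate}
\item $\PP(X\ge y)\le e^{1-y}$ for $y\ge1$.
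\item $\E f(X)\le\int_0^\infty f(x)e^{-x}\,dx$ for every convex nondecreasing $f$.
\item Let $p\ge1$, let $n,T_n\to\infty$, and let $\pi_n$ maximize the throughput of the $n$-fold copy over $T_n$ slots. Then
\[
\liminf_{n\to\infty}\frac{\E_{T_n}^{\pi_n}G^p}{\sup_\pi\E^\pi_{T_n}G^p}\ge\frac1{\Gamma(p+1)}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\subsection{Discussion}

Consider the reward $G^p$ with many channels. Maximizing long-run throughput loses a factor of at most $2$ for $p=2$ and at most $6$ for $p=3$, whatever the correlation times and the false alarm rate. These losses are approached even on instances where the myopic policy is exactly optimal for throughput. Measured in $L^p$ norm, the worst loss is $\Gamma(p+1)^{1/p}\sim p/e$. By Corollary~\ref{cor:main}, the loss of $\pi^\circ$ in that norm is bounded uniformly in $p$, on every finite instance.

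The gain comes from combining time scales. A sweep of slow channels stays useful during many sweeps of faster ones. By giving up a constant fraction of the remaining slots at each of $r$ scales, the user collects the findings of all $r$ scales in a fraction $e^{-O(r)}$ of the slots. Theorem~\ref{thm:law} shows that, in the limit, no policy beats this exponential trade-off.

The constant in Theorem~\ref{thm:main} is far too large to serve as a numerical guarantee. The content of the theorem is that the constant depends on nothing. For the long-run linear reward with perfect sensing, the factor of~\cite{GMS} is much better, and that work also allows channel-dependent rates.

\section{Conclusion}\label{sec:conclusion}

For non-identical, positively correlated channels started in stationarity and sensed with errors, one explicit policy serves all count rewards up to constant rescaling. In the many-channel limit, the attainable laws of the count are described by a mean residual life condition, which gives the exact worst-case cost of maximizing throughput under power rewards. We leave open the best constant in Theorem~\ref{thm:main}, and its extension to arbitrary initial beliefs, unequal rates and negative correlation.

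\appendices

\section{Proofs of Lemmas~\ref{lem:live} and~\ref{lem:upper}}\label{app:upper}

Order the probes chronologically, breaking ties within a slot by channel number. For a probe $q$ in slot $s$, let $\mathcal F_q$ be generated by:
\begin{itemize}
\item the seed and the outcomes of all earlier probes;
\item all renewal times up to slot $s$;
\item for each earlier discovery, the next renewal time of the discovered channel.
\end{itemize}
These $\sigma$-fields increase with $q$, and $\mathcal F_q$ determines $\mathcal A(s)$ and the channels that are live just before $q$.

Given the seed and all renewal times, the states drawn for the different channels and renewal periods are independent. The likelihood of the earlier outcomes factorizes over these states, because each action is determined by the seed and the preceding outcomes. A period with $a$ probes and no ACK has posterior mean $\theta_i\epsilon^a/(\theta_i\epsilon^a+1-\theta_i)\le\theta_i$.

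Hence, given $\mathcal F_q$, the channels that are not live are independent, and each is good with probability at most $\theta_i$. Their future renewals have not been revealed. So if $q$ probes channel $i$, then for $u\ge0$
\begin{equation}\label{eq:disc}
\PP(q\text{ is a discovery and }i\text{ stays live through slot }s+u\mid\mathcal F_q)\le\eta\theta_i\delta_i^u .
\end{equation}

\textbf{Proof of~\eqref{eq:poisson}.} Write $Y(t)=\sum_qI_q$, summing over the probes up to slot $t$. Here $I_q$ indicates that $q$ discovers a channel of $\cI$ that stays live through slot $t$. It is measurable for the $\sigma$-field of any later probe. By~\eqref{eq:disc}, $\E[I_q\mid\mathcal F_q]\le\kappa_q:=\max_{i\in\cI}\eta\theta_i\delta_i^{t-s}$, which is deterministic. Therefore
\[
\E\binom{Y(t)}r=\sum_{q_1<\dots<q_r}\E[I_{q_1}\cdots I_{q_r}]\le\frac1{r!}\Big(\sum_q\kappa_q\Big)^r.
\]

\textbf{Proof of~\eqref{eq:geom}.} Let $M_r=\sum_{t\le T}\E\binom{Y(t)}r$, so $M_0=T$. Charge each pair consisting of a slot and a live $r$-subset of $\cI$ to the most recent of the $r$ discoveries, say probe $q$ in slot $s$.

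The other $r-1$ channels were live just before $q$. They can be chosen in at most $\binom{Y_q}{r-1}$ ways, where $Y_q\le Y(s)$ is the $\mathcal F_q$-measurable number of live channels of $\cI$ at that moment. The slot must lie in the lifetime of the discovery. By~\eqref{eq:disc}, the conditional expected number of such slots is at most $\nu=\max_{i\in\cI}\eta\theta_iL_i$. Each slot has $k$ probes, so $M_r\le k\nu M_{r-1}$. \hfill$\square$

\textbf{Proof of Lemma~\ref{lem:upper}.} Split the channels outside $\cK\cup\cD_r$ into two sets. The set $\cI_4$ holds those that have a level and an index at most $\Lambda_r/(rk)$. The set $\cI_3$ holds the rest.

Suppose a shortlisted channel outside $\cD_r$ has index $z$. Then
\[
rkz\le\sum_{i\in\cD_r}2^{-j(i)}z\le\sum_{i\in\cD_r}\theta_i\le\Lambda_r,
\]
so it lies in $\cI_4$. Consequently a channel $i\in\cI_3$ of level $j$ is not shortlisted, and the $k2^j$ shortlisted channels of its level, whose indices are at least its own, all lie in $\cD_r$. Thus $\theta_i\le\Theta_j/(k2^j)$, where $\Theta_j$ is the sum of the stationary probabilities of the level-$j$ channels of $\cD_r$. Fast channels have $\theta_i\le\theta_*$. Treating the fast channels and each level separately, \eqref{eq:L} gives
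\[
k\sum_{u=0}^{T-1}\max_{i\in\cI_3}\eta\theta_i\delta_i^u\le12k\theta_*+24\sum_j\Theta_j\le24\Lambda_r,
\qquad k\max_{i\in\cI_4}\eta\theta_iL_i\le\frac{24\Lambda_r}r.
\]

In each slot $G\le Z+Y_1+Y_2+Y_3+Y_4$, where:
\begin{itemize}
\item $Y_1$ counts the good channels of $\cD_r$;
\item $Y_2$ counts the good sensed channels outside $\cK$ that were not live before the probes of the slot;
\item $Y_3$ and $Y_4$ count the live channels of $\cI_3$ and $\cI_4$.
\end{itemize}
The variable $Y_1$ is a sum of independent indicators with total mean at most $\Lambda_r$. So is $Y_2$, given the $\sigma$-field of the first probe of the slot. Their $r$th binomial moments are therefore at most $\Lambda_r^r/r!$.

Apply~\eqref{eq:poisson} to $Y_3$ and~\eqref{eq:geom} to $Y_4$, and use $r!\ge(r/e)^r$. All four variables then satisfy $\E_T\binom{Y_a}r\le(66\Lambda_r/r)^r$. Since $\binom mr\ge(m/r)^r$, Markov's inequality gives $\PP_T(Y_a\ge m)\le(66\Lambda_r/m)^r$. Finally, $G>5(m-1)$ forces one of the five terms to be at least $m$. \hfill$\square$

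\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

Let $T\ge6c$. Consider the event that epoch $J$ draws $r$ and that the uniform slot is a myopic slot of $B_J$. By Lemma~\ref{lem:block} its probability is at least
\begin{equation}\label{eq:share}
2^{-r}e^{-r-2}/12\ge6^{-r}/100.
\end{equation}
If $T<6c$, use instead the event that the slot is among the first $3c$, which has probability at least $1/2$. Fix such a slot $t$ and the value $r$.

The user could sense $\cK$, so $\PP(G(t)\ge x)\ge\PP(Z\ge x)$ for all $x$. With $r=1$ in~\eqref{eq:share}, this proves the first claim.

Slot $t$ lies in a copy of $B_j$ for each $j\le J$. \emph{Flag} a channel $i\in\cD_r$ of level $j$ if one of its $c$ scheduled probes in the sweep of that copy returned an ACK. These probes occur at fixed times, so the pairs formed by the flag and $S_i(t)$ are independent across channels. Channel $i$ is flagged with probability at least
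\[
\theta_i\delta_i^c(1-\epsilon^c)\ge\tfrac56(1-e^{-1})\theta_i\ge\theta_i/2.
\]
Given the time of its first such ACK, it has no renewal from then until slot $t$ with probability at least $\delta_i^{3c2^j}\ge1/2$. So, given the flags, the flagged channels are independently good with probability at least $1/2$.

Let $\Phi$ be the number of flags. The user could sense $\min\{\Phi,k\}$ flagged channels, and at least half of these would be good with probability at least $1/2$. Hence $\PP(G(t)\ge l/4)\ge\frac12\PP(\Phi\ge l/2)$.

Let $V$ be a sum of independent Bernoulli variables, one of mean $\theta_i/2$ for each $i\in\cD_r$ and $k$ more of mean $\theta_*/2$. Since $\Phi$ and $Z$ are independent, $V$ is stochastically at most $\Phi+Z$. Thus
\begin{equation}\label{eq:V}
\PP(V\ge l)\le\PP(\Phi\ge l/2)+\PP(Z\ge l/2)\le3\,\PP(G(t)\ge l/4).
\end{equation}
The mean of $V$ is $v=\Lambda_r/2$, and each term has mean at most $\theta_*/2\le v/l$.

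If $v\ge2l$, Chebyshev's inequality gives $\PP(V\le l-1)\le v/(v/2+1)^2\le1/2$.

If $v<2l$, repeatedly remove a minimal group of terms with total mean at least $v/(2l)$. By minimality its total mean is at most $v/l$, so we obtain $l$ disjoint groups. Each contains a success with probability at least $1-e^{-v/(2l)}\ge v/(4l)$. Hence $\PP(V\ge l)\ge(\Lambda_r/(8l))^l$.

Combining either case with~\eqref{eq:share} and~\eqref{eq:V} proves the lemma. \hfill$\square$

\section{Proof of Theorem~\ref{thm:need}}\label{app:need}

Fix a positive integer $J>776D$ and put $a=2^{-J}$. Take a small $\zeta\le a/8$, the horizon $T=\lceil\zeta^{-2}\rceil$, and $kT$ channels with $\delta=1-\zeta$ and $\theta=\zeta/\delta$. We let $k\to\infty$ with $\zeta$ fixed. The thresholds are $x_j=(1-2^{-j})k$ for $1\le j\le J$.

\textbf{Each threshold can be reached often.} Use periods of $b=2^{j+2}$ slots. In the first $b-1$ slots of a period, probe fresh channels and list those that return an ACK. In the last slot, probe up to $k$ listed channels and keep on the list only those that return an ACK.

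If $ky$ channels are kept in one period, the law of large numbers shows that at least $k\delta^b\min\{1,y+(b-1)\theta\}-o(k)$ are kept in the next, with probability tending to one. This map of $y$ contracts by the factor $\delta^b$, and its fixed point tends to $1-1/b$ as $\zeta\to0$. So after $O_J(1/\zeta)$ slots, every period ends with $G\ge x_j$. For small $\zeta$ and large $k$, this policy has $\PP_T(G\ge x_j)\ge2^{-j-3}$.

\textbf{No policy reaches all of them often.} Let $kz_t$ be the number of probes in slot $t$ on channels that are already live. Define $d_1=1$ and $d_{t+1}=\delta d_t+\zeta z_t$. Then $d_t\in[0,1]$ and $1-d_t=\sum_{s<t}(1-z_s)\theta\delta^{t-s}$. By~\eqref{eq:disc} and Chebyshev's inequality for martingales,
\[
z_t\le1-d_t+o(1),\qquad G(t)/k\le z_t+\theta+o(1)\qquad(t\le T)
\]
with probability tending to one, uniformly over policies. On this event, $G(t)\ge x_j$ implies $z_t\ge1/4$ and $d_t+a\le3\cdot2^{-j}$. Hence
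\[
\sum_{j=1}^J2^j\mathbf 1\{G(t)\ge x_j\}\le\frac{24z_t}{d_t+a}.
\]
On the other hand,
\[
\log\frac{d_{t+1}+a}{d_t+a}\ge\log\delta+\log\Big(1+\frac{\zeta z_t}{d_t+a}\Big)\ge-2\zeta+\frac{\zeta z_t}{2(d_t+a)}.
\]
The left side sums over $t\le T$ to at most zero, so the time average of $z_t/(d_t+a)$ is at most $4$. For large $k$, every policy therefore has $\sum_j2^j\PP_T(G\ge x_j)\le97$. For some $j$ we get $\PP_T(G\ge x_j)\le97\cdot2^{-j}/J$, and $D$ times this is less than $2^{-j-3}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

\textbf{We first prove part 1.} Let $\lambda$ attain $\mu$ and put $\bar\rho=\sum_{i\le N}\rho_i(\lambda)$, so that $\mu=\bar\rho+\lambda k$. With sums over all channels of the $n$-fold copy, define
\[
\cH(t)=\frac1n\sum_iH_i(\omega_i(t)),\qquad\hat\cH(t)=\frac1n\sum_iH_i(\hat\omega_i(t)),\qquad U(t)=\lambda k+\cH(t)-\cH(t+1).
\]
We have $\cH(1)=0$ and $0\le\cH(t)\le K$ for a constant $K$ of the instance.

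Write $A\lesssim A'$ if $\E(A-A')^+=O(n^{-1/2})$, uniformly in the slot and the policy. Given the history, the channel states and the outcomes of a slot are independent across channels. So $\frac1n$ times a sum of bounded functions of them, one per channel, differs from its conditional mean by $O(n^{-1/2})$ in $L^1$. Also, $\frac1n\sum_i\ell_i(\omega_i(t))$ is the conditional mean of $\frac1n\sum_i\ell_i(S_i(t))$, and hence differs from $\bar\rho$ by $O(n^{-1/2})$ in $L^1$.

Part 1 of Lemma~\ref{lem:H} now gives
\begin{equation}\label{eq:GU}
G(t)/n\lesssim\bar\rho+U(t).
\end{equation}
Part 2 gives $\hat\cH(t)\lesssim\cH(t)+\lambda k$. Together with part 3, this yields
\begin{equation}\label{eq:decay}
0\le\hat\cH(t)-\cH(t+1)\lesssim U(t).
\end{equation}

Fix $b\ge1$. By Jensen's inequality, $\frac1n\sum_iH_i(\tau_i^{t+b+1-s}(\omega_i(s)))$ is a submartingale for $t+1\le s\le t+b+1$. Applying the concentration estimate at each of its $b$ steps gives
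\[
\frac1n\sum_iH_i(\tau_i^{b+1}(\hat\omega_i(t)))\lesssim\cH(t+b+1).
\]
By part 3, $H(\tau(\omega))-H(\tau^{b+1}(\omega))\le b\,[H(\omega)-H(\tau(\omega))]$. With~\eqref{eq:decay} we obtain $\cH(t+1)-\cH(t+b+1)\lesssim b\,U(t)$, that is,
\begin{equation}\label{eq:osc}
\sum_{s=t+1}^{t+b}\big(U(s)-U(t)-\lambda k\big)\lesssim0 .
\end{equation}

Fix $x\ge0$ and an integer $B$. Split $\{t\le T:U(t)>x\}$ into maximal intervals $I$, and consider $\sum_{s\in I}(U(s)-x-\lambda k)$.
\begin{itemize}
\item If $I$ starts at slot 1, telescoping bounds the sum by $\cH(1)=0$.
\item If $|I|>B$, telescoping bounds it by $K\le K|I|/B$.
\item Otherwise $I=\{t+1,\dots,t+b\}$ with $b\le B$ and $U(t)\le x$. The sum is then at most the left side of~\eqref{eq:osc}.
\end{itemize}
Adding the expected positive parts of~\eqref{eq:osc} over all $t\le T$ and $b\le B$ gives
\[
\E_T(U-x)^+\le\lambda k\,\PP_T(U>x)+K/B+O_B(n^{-1/2}).
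\]

The pair $(G/n,U)$ is bounded. Pass to a subsequence on which it converges in distribution to $(\mu X,U_\infty)$. By~\eqref{eq:GU} and~\eqref{eq:decay}, almost surely $\mu X\le\bar\rho+U_\infty$ and $U_\infty\ge0$. Letting $n\to\infty$ and then $B\to\infty$ gives
\[
\E(U_\infty-x)^+\le\lambda k\,\PP(U_\infty>x)
\]
at all continuity points $x>0$, and then for all $x\ge0$ by right continuity.

Put $R=(\bar\rho+U_\infty)/\mu\ge X$. For $x\ge\bar\rho/\mu$, the inequality defining $\cM$ follows from the last display and $\lambda k\le\mu$. For smaller $x$, it follows from $\PP(R>x)=1$ and $\E R\le1$. So $R\in\cM$.

\textbf{We now prove part 2.}

\emph{Discretization.} Let $Q_0\ge\dots\ge Q_J\ge1$ be integers. Let $a>0$ be such that each $aQ_j$ is an integer and
\begin{equation}\label{eq:hall}
a\sum_{l=j}^JQ_l\le Q_j\qquad(1\le j\le J).
\end{equation}
With $u$ uniform on $\{1,\dots,Q_0\}$, put $R'=a\cdot\#\{1\le j\le J:u\le Q_j\}$.

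Every $R\in\cM$ is a limit in distribution of such variables. To see this, take a small rational $\zeta$ and $P_j=\PP(R>j\zeta)$. Then $\zeta\sum_{l>j}P_l\le\E(R-j\zeta)^+\le P_j$. So $a=\zeta/(1+2\zeta)$ satisfies $a\sum_{l\ge j}P_l<P_j$ whenever $P_j>0$. Keep finitely many positive $P_j$, approximate them by rationals $Q_j/Q_0$, and scale the $Q_j$ to make each $aQ_j$ an integer. It therefore suffices to treat $R'$.

By~\eqref{eq:hall}, the integer intervals $E_j=(a\sum_{l>j}Q_l,\ a\sum_{l\ge j}Q_l]$, $1\le j\le J$, are disjoint, with $E_j\subseteq\{1,\dots,Q_j\}$ and $|E_j|=aQ_j$.

\emph{Labels.} Let $M$ be a large integer and $w_J=(1,\dots,Q_J)$. Form the word $w_{j-1}$ from a run of $M^2$ copies of $w_j$, followed by $M^{2(J-j+1)}$ copies of each label in $(Q_j,Q_{j-1}]$. Each label up to $Q_j$ occurs $M^{2(J-j)}$ times in $w_j$. Let $T=|w_0|$ and label the slots by $w_0$. A uniform slot has a uniform label, and the slots with label at most $Q_j$ are those inside copies of $w_j$.

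\emph{Instance.} Take $k=1$. For $1\le j\le J$ put $\sigma_j=M^{2(J-j)+1}$, and take $T$ channels of type $j$ with
\[
\delta=1-1/\sigma_j,\qquad\theta=1/(\eta M\sigma_j).
\]
Add one channel of type 0 with $\delta=1/M$ and $p_{01}=\lambda:=1/M+1/(\eta M^2)$. Its stationary probability is $\theta_0=\lambda/(1-1/M)$.

Consider a probe of a channel of type $j\ge1$ that is not live. It earns at most $\theta$ in expectation, and by~\eqref{eq:disc} it creates at most $\eta\theta\sigma_j=1/M$ expected live slots. The sum is at most $\lambda$, so $\rho(\lambda)=0$ for these channels. The belief of the type-0 channel is always at least $\lambda$, so it has $\rho(\lambda)=\theta_0-\lambda$. Hence $\mu\le\theta_0$.

The myopic policy senses only the $n$ channels of type 0. Its count is binomial with parameters $n$ and $\theta_0$. Thus $\mu=\theta_0\sim1/M$, and the claims on the myopic policy hold.

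\emph{Policy.} In a slot with label in $E_j$, probe $\lfloor(1-M^{-1/4})n\rfloor$ channels of type $j$ reserved for that slot. In every slot, send the other sensors to the channels whose reserved probe returned an ACK within the last $\sqrt M\sigma_j$ slots, where $j$ is the type of the channel.

The expected number of these channels is at most $nJ/\sqrt M$. So for large $M$ they can all be sensed, with probability tending to one as $n\to\infty$. By the law of large numbers, $G(t)/(n\mu)$ is asymptotically at least
\[
\frac{1-M^{-1/4}}{M\mu}\sum_{j=1}^J\ \frac1{\sigma_j}\sum_{1\le v\le\sqrt M\sigma_j}\Big(1-\frac1{\sigma_j}\Big)^v\mathbf 1\{\text{slot }t-v\text{ has a label in }E_j\}.
\]

Suppose $t$ lies in a copy of $w_j$ that is preceded by at least $M^{3/2}$ copies in its run. Then the $j$th indicator is periodic over the whole window, with density $a$ and period $|w_j|=Q_j\sigma_j/M$. The $j$th term therefore tends to $a$ as $M\to\infty$, uniformly in such $t$.

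Except for a fraction $O(JM^{-1/2})$ of the slots, this applies to every $j$ for which the label of $t$ is at most $Q_j$. Any limit law $X$ of this policy can thus be coupled with $R'$ so that $X\ge R'-o(1)$ with probability $1-o(1)$ as $M\to\infty$. By stationarity, the schedule can be repeated every $T$ slots, so the same holds along horizons tending to infinity. \hfill$\square$

\section{Proof of Corollary~\ref{cor:law}}\label{app:cor}

For $R\in\cM$, the function $\phi(x)=\E(R-x)^+$ satisfies $\phi(0)\le1$ and $\phi'\le-\phi$ almost everywhere. So $\phi(x)\le e^{-x}$, with equality for a unit exponential variable $\xi$. A convex nondecreasing $f$ is a constant plus a nonnegative mixture of the functions $(\cdot-x)^+$, which gives part 2. Part 1 follows from $\PP(R\ge y)\le\phi(y-1)$.

For sharpness in part 2, apply part 2 of Theorem~\ref{thm:law} to $\xi$ and use Fatou's lemma. For part 1, apply it to the variable that equals $\xi$ if $\xi<y'-1$ and equals $y'$ otherwise. This variable lies in $\cM$, and we let $y'\downarrow y$.

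For part 3, the variable $G/(n\mu)$ is bounded, so part 2 gives
\[
\limsup_n\ \sup_\pi\E^\pi_{T_n}\big(G/(n\mu)\big)^p\le\Gamma(p+1).
\]
By Jensen's inequality, it remains to show that the optimal throughput is $(1-o(1))n\mu$. We use the standard rounding of Whittle's relaxation.

Fix $B\ge2$. By~\eqref{eq:acoe}, the best $B$-slot profit of channel $i$ at any price $\lambda\ge0$ is at least $B\rho_i(\lambda)-(1-\delta_i)^{-1}$. Linear programming duality then gives randomized $B$-slot rules, one for each of the $N$ channels. In expectation they together use at most $kB$ probes and earn at least $B\mu-\sum_i(1-\delta_i)^{-1}$.

Run these rules independently on $B\lfloor(1-1/B)n/B\rfloor$ copies of the instance. Restart them every $B$ slots, with the first starts spread evenly over the slots $1,\dots,B$. The demand for sensors in a slot is a sum of independent indicators with mean at most $(1-1/B)nk$. It exceeds $nk$ with probability $O_B(1/n)$, and in that case we abandon the running rules until their next restart. As $n,T_n\to\infty$, the throughput per copy is at least $\mu-O(1/B)-o(1)$. Now let $B\to\infty$.

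Sharpness in part 3 follows from part 2 of Theorem~\ref{thm:law} with $R=\xi$. On those instances the myopic policy maximizes throughput and has limit law $1$, while another policy has a limit law whose $p$th moment is arbitrarily close to $\Gamma(p+1)$. \hfill$\square$

\end{document}
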